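\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Zc}{\mathcal{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\ri}{ri}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Eliminating pathological limits in operator splitting for the homogeneous embedding of the linear complementarity problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the limit of Douglas-Rachford splitting on the homogeneous embedding of a monotone linear complementarity problem, the iteration behind the solver SCS. Existing theory gives conditions under which the limit is nonzero, but a nonzero limit can still be pathological, encoding neither a solution nor a certificate of infeasibility. We prove that this never happens over a polyhedral cone. For every such problem, and hence for every linear or convex quadratic program, the unmodified algorithm converges globally and linearly to a solution or a certificate. The only requirement is that the last entry of the initial point is positive. For linear programs, a start that is positive in all sign-constrained entries gives a strictly complementary limit. Over an arbitrary closed convex cone the limit is always a solution, a certificate of infeasibility, or a proper facial reduction certificate, and in particular it is never zero. The third outcome cannot be removed: it occurs from the default initialization on a solvable problem, and on a strongly infeasible one, each with six variables and one second-order cone.
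\end{abstract}

\section{Introduction}
A linear complementarity problem (LCP) asks for a vector in a convex cone whose image under an affine map is orthogonal to it and lies in the dual cone. Monotone LCPs include the optimality conditions of linear programs (LPs), convex quadratic programs (QPs), and quadratic cone programs (QCPs). A homogeneous embedding \cite{GT,YTM,AY} adds two scalars, $\tau$ and $\kappa$, so that one system describes both solutions ($\tau>0$) and certificates of infeasibility ($\kappa>0$). The system can also have pathological solutions that describe neither. They exist even for LPs, for instance whenever the optimal set is unbounded. In this paper we ask whether operator splitting can converge to one.

O'Donoghue \cite{OD} showed that the embedding of Andersen and Ye \cite{AY} for a monotone LCP extends to a maximal monotone operator with an inexpensive resolvent. It follows that Douglas-Rachford (DR) splitting converges to a solution of the embedding; this is the basis of version 3 of SCS \cite{OCPB}. The limit is nonzero if the initial point has positive inner product with a fixed point \cite[Lem.~5.1]{OD}. That argument does not exclude nonzero pathological limits. They are ruled out in \cite[\S4.4]{OD} only when the embedding has none, as when the solution set of the LCP is nonempty and bounded.

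Later splitting methods have guarantees of the same kind. Banjac \cite{Ban} extends the embedding and the algorithm to sums of two convex functions and uses the same lemma to exclude the origin. Lu and Tang \cite{LT} give an initialization under which a restarted Halpern primal-dual method for LPs converges to a nonzero solution of the embedding. More is known for interior-point methods. Permenter, Friberg, and Andersen \cite{PFA} showed that a relative interior solution of the self-dual embedding yields a solution, a certificate of infeasibility, or a facial reduction certificate. Cummins, Santamaria, and O'Donoghue \cite[Thm.~4.7]{CSO} recently constructed a central path for QCPs whose limit points have $\tau+\kappa>0$ whenever a solution or certificate exists. In these approaches a barrier selects the limit.

We show that DR splitting selects a useful limit without a barrier and without any modification. Our main result, Theorem~\ref{t-main}, gives a trichotomy like that of \cite{PFA} for every monotone LCP, every closed convex cone, every constant relaxation parameter, and every initial point allowed in \cite{OD}, including arbitrary warm starts. Moreover, the facial reduction outcome can only be caused by a nonpolyhedral factor of the cone. So for polyhedral cones the limit is always a solution or a certificate of infeasibility. In that case convergence is also globally linear (Theorem~\ref{t-linear}), although the embedding operator is in general not polyhedral. For LPs, a positive start gives a strictly complementary limit (Theorem~\ref{t-strict}), a property that identification results for DR splitting usually assume \cite{LFP}. Finally, Theorem~\ref{t-examples} shows that with one second-order cone the limit can miss an existing solution or certificate.

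The closest earlier result we know of is due to Pe\~na, Vera, and Zuluaga \cite[Thm.~5]{PVZ}. They consider DR splitting for finding nonnegative vectors in a subspace and in its orthogonal complement, and prove that from a positive start it identifies the two maximal supports in finitely many steps. As in their work, positivity of the iterates is the starting point of our argument. In our setting the reflection in a subspace is replaced by a nonlinear map, there may be free variables, and only one coordinate need be positive. Our main tool is Lemma~\ref{l-key}, which applies to every nonexpansive map that preserves norms.

\section{Monotone operator preliminaries}
We collect the standard facts that we need; see \cite{BC}. All spaces are finite dimensional, all norms are Euclidean, and we identify an operator with its graph.

\subsection{Averaged iterations}
If $F$ is maximal monotone, then $(I+F)^{-1}$ is single-valued with full domain and $2(I+F)^{-1}-I$ is nonexpansive, that is, $1$-Lipschitz. The fixed points of a nonexpansive map $R$ form a closed convex set. If this set is nonempty and $\alpha\in(0,1)$, then
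\begin{equation}\label{e-km}
w^{k+1}=(1-\alpha)w^k+\alpha R(w^k)
\end{equation}
converges to a fixed point, and every fixed point $\bar w$ satisfies
\begin{equation}\label{e-fejer}
\|w^{k+1}-\bar w\|^2\le\|w^k-\bar w\|^2-\alpha(1-\alpha)\|R(w^k)-w^k\|^2 .
\end{equation}
We fix $\alpha\in(0,1)$ throughout and call a sequence satisfying \eqref{e-km} a \emph{trajectory} of $R$.

\subsection{Cones and complementarity}\label{s-cones}
Let $\Kc$ be a nonempty closed convex cone with dual $\Kc^*$. We write $\ri\Kc$ for its relative interior and $\lin\Kc=\Kc\cap(-\Kc)=(\Kc^*)^\perp$ for its lineality space. The set of complementary pairs is
\[
\Gc(\Kc)=\{(x,y)\mid \Kc\ni x\perp y\in\Kc^*\}.
\]
By Moreau's decomposition, every $r$ is uniquely of the form $x-y$ with $(x,y)\in\Gc(\Kc)$, and $x$ is the projection $\Pi_\Kc(r)$.

\begin{lemma}\label{l-poly}
If $\Kc$ is polyhedral, then $\Gc(\Kc)$ is a finite union of polyhedral cones. Moreover, given $(\bar x,\bar y)\in\Gc(\Kc)$, we have $x^\top\bar y=y^\top\bar x=0$ for all $(x,y)\in\Gc(\Kc)$ sufficiently close to $(\bar x,\bar y)$.
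\end{lemma}
\begin{proof}
The set $\Gc(\Kc)$ is the union of the cones $F\times(\Kc^*\cap F^\perp)$ over the finitely many faces $F$ of $\Kc$; a given pair $(x,y)$ lies in the piece with $F=\Kc\cap y^\perp$. The pieces are closed, so some neighborhood of $(\bar x,\bar y)$ meets only pieces that contain $(\bar x,\bar y)$. Two pairs in the same piece satisfy the stated orthogonality relations.
\end{proof}

We also use Hoffman's bound \cite{Hof} in the following form. If $X$ and $Y$ are polyhedra with a common point, then there is a constant $H$ such that $\dist(p,X\cap Y)\le H\dist(p,Y)$ for all $p\in X$.

\section{The linear complementarity problem and its embedding}
Let $M\in\reals^{d\times d}$ be monotone, meaning $M+M^\top\succeq0$, let $q\in\reals^d$, and let $\Cc\subseteq\reals^d$ be a nonempty closed convex cone. The problem LCP$(M,q,\Cc)$ is to find $z$ with
\[
\Cc\ni z\perp(Mz+q)\in\Cc^*.
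\]
A \emph{certificate of infeasibility} is a vector $\lambda$ with
\[
\Cc\ni\lambda\perp M\lambda\in\Cc^*,\qquad q^\top\lambda<0.
\]
When one exists the LCP is called strongly infeasible. Monotonicity gives
\begin{equation}\label{e-null}
\lambda^\top M\lambda=0\ \Rightarrow\ (M+M^\top)\lambda=0 .
\end{equation}
A certificate therefore satisfies $\lambda^\top(Mz+q)+(M\lambda)^\top z=q^\top\lambda<0$ for all $z$, so it excludes a solution.

Consider the QCP of minimizing $(1/2)x^\top Px+c^\top x$ subject to $b-Ax\in\Kc$, where $P=P^\top\succeq0$. Its optimality conditions form the LCP with
\[
M=\begin{bmatrix}P&A^\top\\-A&0\end{bmatrix},\qquad q=\begin{bmatrix}c\\b\end{bmatrix},\qquad \Cc=\reals^n\times\Kc^*.
\]
A certificate for this LCP contains a certificate of primal or dual infeasibility for the QCP \cite[\S4.2]{OD}. For a QP the cone $\Cc$ is polyhedral, and for an LP we also have $M=-M^\top$.

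\subsection{The homogeneous embedding}
For $u=(z,\tau)$ and $v=(s,\kappa)$ in $\reals^d\times\reals$ we write
\[
\sigma=-\kappa-q^\top z .
\]
Tildes and superscripts on $(u,v)$ carry over to $z,\tau,s,\kappa,\sigma$. Define the polyhedral cone $\Pc$ and the operator $\Qc$ by
\[
\Pc=\{(u,v)\mid s=Mz+q\tau,\ \tau\ge0,\ \sigma\ge0\},\qquad
\Qc=\{(u,v)\in\Pc\mid u^\top v=0\}.
\]
On $\Pc$ we have
\begin{equation}\label{e-uv}
u^\top v=z^\top Mz-\tau\sigma .
\end{equation}
Hence for $\tau>0$ the operator has the single value $(Mz+q\tau,\,-z^\top Mz/\tau-q^\top z)$. For $\tau=0$ it requires $z^\top Mz=0$ and has the values $(Mz,\kappa)$ with $\kappa\le-q^\top z$. So $\Qc$ is exactly the embedding operator of \cite{OD}, and it is maximal monotone \cite[Lem.~4.4]{OD}.

Let $\Cc_+=\Cc\times\reals_+$ and $\Gc=\Gc(\Cc_+)$. The embedded problem is to find a pair in $\Qc\cap\Gc$. Since $u^\top v=0$ on $\Gc$,
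\begin{equation}\label{e-solset}
\Qc\cap\Gc=\Pc\cap\Gc .
\end{equation}

\subsection{Douglas-Rachford splitting}
Given $w=(\mu,\eta)\in\reals^d\times\reals$, there are unique pairs $(\tilde u,\tilde v)\in\Qc$ and $(u,v)\in\Gc$ with
\begin{equation}\label{e-pairs}
\tilde u+\tilde v=w,\qquad u-v=\tilde u-\tilde v,
\end{equation}
and they depend continuously on $w$. We define
\[
\Rc(w)=u+v=w+2(u-\tilde u).
\]
This is the composition of $2(I+\Qc)^{-1}-I$ and $2\Pi_{\Cc_+}-I$, so it is nonexpansive. Its trajectories are given by
\begin{equation}\label{e-dr}
\begin{aligned}
\tilde u^{k+1}&=(I+\Qc)^{-1}w^k,\\
u^{k+1}&=\Pi_{\Cc_+}(2\tilde u^{k+1}-w^k),\\
w^{k+1}&=w^k+2\alpha(u^{k+1}-\tilde u^{k+1}).
\end{aligned}
\end{equation}
For $\alpha=1/2$ this is the algorithm of \cite[\S5.2]{OD}, which accepts any $w^0=(\mu^0,\eta^0)$ with $\eta^0>0$. The default start is the last unit vector $e=(0,1)$.

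A point $w$ is fixed by $\Rc$ exactly when its two pairs coincide, so the set of fixed points is the cone
\[
\Zc=\{u+v\mid(u,v)\in\Pc\cap\Gc\}.
\]
It contains $0$. Thus $w^k$ converges to some $w^\star=u^\star+v^\star$, and both $(\tilde u^k,\tilde v^k)$ and $(u^k,v^k)$ converge to $(u^\star,v^\star)\in\Pc\cap\Gc$.

We need two further properties of $\Rc$. The first is that
\begin{equation}\label{e-half}
e^\top\Rc(w)=\tau+\kappa\ge0\quad\text{for all }w.
\end{equation}
The second tells us when $\Rc$ preserves the distance to $w^\star$.

\begin{lemma}\label{l-defect}
Let $\ell(u,v)=u^\top v^\star+v^\top u^\star$. For every $w$, with pairs as in \eqref{e-pairs},
\begin{equation}\label{e-defect}
\|\Rc(w)-w^\star\|^2=\|w-w^\star\|^2+4\ell(\tilde u,\tilde v)-4\ell(u,v).
\end{equation}
Moreover, for every $(u,v)\in\Pc$,
\begin{equation}\label{e-ell}
\ell(u,v)=z^\top(M+M^\top)z^\star-\tau\sigma^\star-\tau^\star\sigma .
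\end{equation}
\end{lemma}
\begin{proof}
If $u^\top v=0$, then $(u-u^\star)^\top(v-v^\star)=-\ell(u,v)$, and so
\[
\|u+v-w^\star\|^2=\|(u-v)-(u^\star-v^\star)\|^2-4\ell(u,v).
\]
Apply this to both pairs in \eqref{e-pairs} and subtract to obtain \eqref{e-defect}. For \eqref{e-ell}, substitute $s=Mz+q\tau$ and $s^\star=Mz^\star+q\tau^\star$ into $\ell=z^\top s^\star+\tau\kappa^\star+s^\top z^\star+\kappa\tau^\star$.
\end{proof}

\section{Norm-preserving nonexpansive maps}
By \eqref{e-half} we have $\eta^{k+1}\ge(1-\alpha)\eta^k$, so $\eta^k$ stays positive. This bound decays geometrically and says nothing about the limit. In this section we show that positivity does pass to the limit when the map preserves distances to that limit.

If $S$ is nonexpansive and $\|Sx\|=\|x\|$ for all $x$, then expanding $\|Sx-Sy\|^2\le\|x-y\|^2$ gives
\begin{equation}\label{e-inner}
(Sx)^\top Sy\ge x^\top y .
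\end{equation}
Such a map is positively homogeneous, since for $t\ge0$
\begin{equation}\label{e-homog}
\|S(tx)-tSx\|^2=2t^2\|x\|^2-2t\,S(tx)^\top Sx\le0 .
\end{equation}
Its trajectories can converge to zero, as they do for a plane rotation. The next proof shows that in such a case $S$ has an isometric factor that can be split off. It uses the Krylov-Bogolyubov construction of an invariant measure, and a rigidity argument like those used for extending nonexpansive maps of spheres \cite{Val}.

\begin{lemma}\label{l-key}
Let $E$ be a Euclidean space and let $S:E\to E$ be nonexpansive with $\|Sx\|=\|x\|$ for all $x$. Suppose that $a\in E$ satisfies $a^\top Sx\ge0$ for all $x$. Then no trajectory $(x^k)$ of $S$ with $a^\top x^0>0$ converges to zero.
\end{lemma}
\begin{proof}
We use induction on $\dim E$; the case $\dim E=0$ is vacuous. Suppose that $a^\top x^0>0$ and $x^k\to0$. Since $a^\top x^{k+1}\ge(1-\alpha)a^\top x^k$, we have $a^\top x^k>0$ for all $k$. In particular, $y^k=x^k/\|x^k\|$ is well defined.

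\emph{The angles converge.} Let $\theta_k=\angle(x^k,Sx^k)$. We have $\theta_k<\pi$, because $a^\top x^k>0$ and $a^\top Sx^k\ge0$. By \eqref{e-inner}, $S$ does not increase angles. As $x^{k+1}$ lies on the segment from $x^k$ to $Sx^k$, the triangle inequality for angles gives
\[
\theta_{k+1}\le\angle(x^{k+1},Sx^k)+\angle(Sx^k,Sx^{k+1})
\le\angle(x^{k+1},Sx^k)+\angle(x^k,x^{k+1})=\theta_k .
\]
So $\theta_k$ converges to some $\theta\in[0,\pi)$.

If $\theta=0$, take a cluster point $\bar y$ of $(y^k)$. Then $S\bar y=\bar y$, so $\bar y^\top x^k$ is nondecreasing by \eqref{e-inner}. It is positive for some $k$, which contradicts $x^k\to0$. Hence $0<\theta<\pi$, and
\[
\frac{\|x^{k+1}\|}{\|x^k\|}=\sqrt{1-2\alpha(1-\alpha)(1-\cos\theta_k)}\ \to\ \rho,\qquad |1-2\alpha|<\rho<1 .
\]
It follows that $\gamma=(\rho-1+\alpha)/\alpha$ satisfies $|\gamma|<1$.

\emph{An invariant measure with mean zero.} Let $\Phi=((1-\alpha)I+\alpha S)/\rho$. By homogeneity, $\|y^{k+1}-\Phi y^k\|\to0$. The measures $N^{-1}\sum_{k<N}\delta_{y^k}$ on the unit sphere have a subsequence converging weakly to a probability measure $\nu$. Let $\Omega$ be its support. For continuous $f:E\to\reals$, telescoping and uniform continuity on bounded sets give
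\[
\int f(\Phi y)\,d\nu(y)=\int f(y)\,d\nu(y).
\]
Thus $\nu$ is invariant under the continuous map $\Phi$, and so $\Phi(\Omega)\subseteq\Omega$. Put $L=\operatorname{span}\Omega\ne\{0\}$ and $m=\int y\,d\nu(y)$. From $\alpha S=\rho\Phi-(1-\alpha)I$ we obtain
\[
S(\Omega)\subseteq L,\qquad \int Sy\,d\nu(y)=\gamma m .
\]
Integrating \eqref{e-inner} in both variables gives $\gamma^2\|m\|^2\ge\|m\|^2$, so $m=0$.

For fixed $x\in E$, the functions $y\mapsto(Sy)^\top Sx-y^\top x$ and $y\mapsto a^\top Sy$ are continuous and nonnegative, and they have integral zero. Therefore
\begin{equation}\label{e-rigid}
(Sy)^\top Sx=y^\top x,\qquad a^\top Sy=0\qquad\text{for all }y\in\Omega,\ x\in E .
\end{equation}

\emph{Splitting off $L$.} Choose a basis $y_1,\dots,y_r\in\Omega$ of $L$. By \eqref{e-rigid}, the vectors $Sy_1,\dots,Sy_r\in L$ have the same Gram matrix, so they also form a basis of $L$. Equation \eqref{e-rigid} now shows that $a\in L^\perp$ and $S(L^\perp)\subseteq L^\perp$. It also shows that the projections of $x$ and $Sx$ onto $L$ have equal norms, since they have the same inner products with two bases that share a Gram matrix.

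Let $\Pi$ be the projection onto $L^\perp$. We conclude that $\|\Pi Sx\|=\|\Pi x\|=\|S\Pi x\|$. Since $S\Pi x\in L^\perp$, we also have
\[
(\Pi Sx)^\top S\Pi x=(Sx)^\top S\Pi x\ge x^\top\Pi x=\|\Pi x\|^2 .
\]
Hence $\Pi Sx=S\Pi x$ for all $x$. So $(\Pi x^k)$ is a trajectory of the restriction of $S$ to $L^\perp$. It converges to zero and satisfies $a^\top\Pi x^0=a^\top x^0>0$. As $\dim L^\perp<\dim E$, this contradicts the induction hypothesis.
\end{proof}

We shall apply the lemma in the following local form.

\begin{lemma}\label{l-local}
Let $R:E\to E$ be nonexpansive with $a^\top R(w)\ge0$ for all $w$. Let $(w^k)$ be a trajectory with $a^\top w^0>0$ and limit $w^\star$. If $\|R(w)-w^\star\|=\|w-w^\star\|$ for all $w$ near $w^\star$, then $a^\top w^\star>0$.
\end{lemma}
\begin{proof}
As before, $a^\top w^k>0$ for all $k$. Suppose that $a^\top w^\star=0$. On a small ball about the origin, the map $Sx=R(w^\star+x)-w^\star$ is nonexpansive, preserves norms, and satisfies $a^\top Sx\ge0$. By \eqref{e-homog} it is positively homogeneous within the ball, so it has a positively homogeneous extension to $E$. The extension keeps all three properties, because any two points can be scaled into the ball by a common factor. A tail of $(w^k-w^\star)$ is then a trajectory of $S$ that contradicts Lemma~\ref{l-key}.
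\end{proof}

\section{Convergence of Douglas-Rachford splitting for LCPs}
We now return to iteration \eqref{e-dr}. We first classify its limit for a general cone, and then specialize to polyhedral cones and to LPs.

\subsection{Eliminating the pathological solutions}
Write $\Cc=\Cc_1\times\Cc_2$, where $\Cc_1$ is polyhedral and $\Cc_2$ is any nonempty closed convex cone. Either factor may be absent, so this is no restriction. Subscripts $1$ and $2$ denote the corresponding blocks of a vector.

\begin{theorem}\label{t-main}
For every monotone LCP$(M,q,\Cc_1\times\Cc_2)$, every $\alpha\in(0,1)$, and every initial point with $\eta^0>0$, the limit of \eqref{e-dr} satisfies exactly one of the following.
\begin{enumerate}
\item[(a)] $\tau^\star>0$, and $z^\star/\tau^\star$ solves the LCP.
\item[(b)] $\tau^\star=0$ and $q^\top z^\star<0$, and $z^\star$ is a certificate of infeasibility.
\item[(c)] $\tau^\star=\kappa^\star=q^\top z^\star=0$, and $z_2^\star\notin\lin\Cc_2$ or $s_2^\star\notin\lin\Cc_2^*$.
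\end{enumerate}
In particular $u^\star\ne0$ and $w^\star\neq0$. If $\Cc$ is polyhedral, then {\rm(a)} holds when the LCP has a solution and {\rm(b)} holds when it does not.
\end{theorem}
\begin{proof}
The limit satisfies $\Cc\ni z^\star\perp(Mz^\star+q\tau^\star)\in\Cc^*$ and $q^\top z^\star=-\kappa^\star-\sigma^\star\le0$. This gives (a) if $\tau^\star>0$, and (b) if $\tau^\star=0$ and $q^\top z^\star<0$.

In the remaining case $\tau^\star=\kappa^\star=\sigma^\star=0$. Then \eqref{e-uv} and \eqref{e-null} give $(M+M^\top)z^\star=0$. By \eqref{e-ell}, the function $\ell$ vanishes on all of $\Qc$.

Suppose that (c) fails, so that $z_2^\star\in(\Cc_2^*)^\perp$ and $s_2^\star\in\Cc_2^\perp$. Then on $\Gc$ the second block contributes nothing to $\ell$. The other coordinates belong to the polyhedral cone $\Cc_1\times\reals_+$, so by Lemma~\ref{l-poly} the function $\ell$ vanishes on $\Gc$ near $(u^\star,v^\star)$. By \eqref{e-defect} and continuity of the pairs in \eqref{e-pairs}, we have $\|\Rc(w)-w^\star\|=\|w-w^\star\|$ for all $w$ near $w^\star$. In view of \eqref{e-half}, Lemma~\ref{l-local} applies with $a=e$ and gives $\tau^\star+\kappa^\star>0$. This is a contradiction, so (c) holds.

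In case (c) we have $s^\star=Mz^\star$, so $z^\star\ne0$. Thus $u^\star\ne0$ in all cases, and $\|w^\star\|^2=\|u^\star\|^2+\|v^\star\|^2>0$. If $\Cc$ is polyhedral we take $\Cc_2$ to be absent, which excludes (c). The last claim follows because a solution and a certificate cannot both exist.
\end{proof}

We state (b) in terms of $q^\top z^\star$, which is what makes $z^\star$ a certificate. It includes the case $\kappa^\star>0$, but we do not assert that $\kappa^\star>0$ in general.

Outcome (c) is also informative. There $s^\star=Mz^\star=-M^\top z^\star$, so
\begin{equation}\label{e-face}
(z^\star)^\top(Mz+tq)+(s^\star)^\top z=0\qquad\text{for all }z\in\reals^d,\ t\in\reals .
\end{equation}
If $z\in\Cc$ and $Mz+tq\in\Cc^*$, then each block of each term is nonnegative and must vanish. Hence
\[
z_2\in\Cc_2\cap(s_2^\star)^\perp,\qquad (Mz+tq)_2\in\Cc_2^*\cap(z_2^\star)^\perp ,
\]
and (c) says that at least one of these two faces is proper. With $t=1$, the limit is therefore a \emph{proper facial reduction certificate} for the nonpolyhedral part of the constraints. A proper face misses the relative interior, which proves the following.

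\begin{corollary}\label{c-slater}
Suppose that $z\in\Cc_1\times\ri\Cc_2$ and $Mz+tq\in\Cc_1^*\times\ri\Cc_2^*$ for some $z\in\reals^d$ and $t\in\reals$. Then, from every initial point with $\eta^0>0$, the limit of \eqref{e-dr} satisfies {\rm(a)} or {\rm(b)}.
\end{corollary}

For $t=1$ this is a Slater condition on the nonpolyhedral constraints alone, and it allows the solution set to be unbounded.

\subsection{Linear convergence for polyhedral cones}
Deriving linear convergence of DR splitting from Hoffman's bound is a familiar technique for polyhedral operators; see, for example, \cite{PVZ,TPVZ}. The operator $\Qc$ contains the term $z^\top Mz/\tau$ and need not be polyhedral. However, \eqref{e-solset} lets us replace it by $\Pc$ in the error bound.

Let $\Cc$ be polyhedral. By Lemma~\ref{l-poly}, $\Gc$ is a finite union of polyhedral cones, each of which meets $\Pc$ at the origin. Applying Hoffman's bound to each one gives a constant $H=H(M,q,\Cc)$ with
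\begin{equation}\label{e-hoffman}
\dist(p,\Pc\cap\Gc)\le H\dist(p,\Pc)\qquad\text{for all }p\in\Gc .
\end{equation}

\begin{theorem}\label{t-linear}
If $\Cc$ is polyhedral, then for every $w^0$ and every $k\ge0$,
\[
\|(u^{k+1},v^{k+1})-(u^\star,v^\star)\|\le\|w^k-w^\star\|\le2\left(1-\frac{\alpha(1-\alpha)}{(1+H)^2}\right)^{k/2}\|w^0\| .
\]
If $\eta^0>0$, then either $z^k/\tau^k$ converges R-linearly to a solution of the LCP, or $z^k/(-q^\top z^k)$ converges R-linearly to a certificate of infeasibility.
\end{theorem}
\begin{proof}
The two pairs in \eqref{e-pairs} satisfy $u-\tilde u=v-\tilde v=(\Rc(w)-w)/2$. Since $(\tilde u,\tilde v)\in\Pc$, it follows that $\dist((u,v),\Pc)\le\|\Rc(w)-w\|/\sqrt2$. The map $(u,v)\mapsto u+v$ has norm $\sqrt2$, so \eqref{e-hoffman} gives $\dist(\Rc(w),\Zc)\le H\|\Rc(w)-w\|$. Hence
\[
\dist(w,\Zc)\le(1+H)\|\Rc(w)-w\|\qquad\text{for all }w .
\]
Taking $\bar w=\Pi_\Zc(w^k)$ in \eqref{e-fejer}, we obtain
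\[
\dist(w^{k+1},\Zc)^2\le\left(1-\frac{\alpha(1-\alpha)}{(1+H)^2}\right)\dist(w^k,\Zc)^2 .
\]
For the same $\bar w$, \eqref{e-fejer} gives $\|w^\star-\bar w\|\le\|w^k-\bar w\|$, so $\|w^k-w^\star\|\le2\dist(w^k,\Zc)$. As $0\in\Zc$, the second inequality follows.

For the first, note that $(u-u^\star)^\top(v-v^\star)\le0$ on $\Gc$. Together with nonexpansiveness of $w\mapsto\tilde u-\tilde v$, this gives
\[
\|u-u^\star\|^2+\|v-v^\star\|^2\le\|(u-v)-(u^\star-v^\star)\|^2\le\|w-w^\star\|^2 .
\]
Finally, if $\eta^0>0$, then by Theorem~\ref{t-main} we are in case (a) or (b), and the corresponding denominator has a positive limit.
\end{proof}

Thus on any LP or QP the algorithm comes within $\varepsilon$ of a solution or a normalized certificate in $O(\log(1/\varepsilon))$ iterations. The constants depend on the data, on $\alpha$, and on the initial point.

\subsection{Strict complementarity for linear programs}
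When $M$ is skew-symmetric, Lemma~\ref{l-local} applies at every limit and to every sign-constrained coordinate.

\begin{theorem}\label{t-strict}
Let $M=-M^\top$, $\Cc=\reals^{n}\times\reals^{d-n}_+$, and $\eta^0>0$. Then $\tau^\star+\kappa^\star>0$, and $z_i^\star+s_i^\star>0$ for every coordinate $i>n$ with $\mu_i^0>0$.
\end{theorem}
\begin{proof}
By \eqref{e-uv} and \eqref{e-ell}, on $\Qc$ we have $\tau\sigma=0$ and $\ell=-\tau\sigma^\star-\tau^\star\sigma$. Lemma~\ref{l-poly}, applied to the pair $(\tau,\sigma)\in\Gc(\reals_+)$, shows that $\ell$ vanishes on $\Qc$ near $(u^\star,v^\star)$. Applied to $\Cc_+$, it shows the same on $\Gc$. By \eqref{e-defect}, $\Rc$ preserves the distance to $w^\star$ near $w^\star$. For $i>n$, the $i$th entry of $\Rc(w)$ is $z_i+s_i\ge0$. Now apply Lemma~\ref{l-local} with $a=e$, and with $a$ equal to the $i$th unit vector.
\end{proof}

For example, on a solvable LP started from the all-ones vector, the algorithm converges to a strictly complementary optimal pair. Since $z_i^ks_i^k=0$ for $i>n$, the supports of the iterates on these coordinates equal the Goldman-Tucker partition \cite{GT} after finitely many steps.

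\section{Nonpolyhedral cones}
We now show that outcome (c) can occur even when a solution or a certificate exists. We then note how a standard modification of the iteration avoids it.

\subsection{Two examples over the second-order cone}
Let $\Kc_{\rm soc}=\{(t,\xi)\in\reals\times\reals^2\mid t\ge\|\xi\|\}$.

\begin{theorem}\label{t-examples}
Let $\Cc=\reals^2\times\reals_+\times\Kc_{\rm soc}$ and $w^0=e$. For every $\alpha\in(0,1)$ there are two LCPs over $\Cc$ with skew-symmetric matrices such that:
\begin{enumerate}
\item[(i)] the first has a solution, but $\tau^k=0$ for all $k\ge2$;
\item[(ii)] the second has a certificate of infeasibility, but $\kappa^k=0$ for all $k\ge2$ and $q^\top z^\star=0$.
\end{enumerate}
In both cases the limit is of type {\rm(c)}.
\end{theorem}
\begin{proof}
\emph{Specifying the data.} Let $U$ be an orthogonal matrix of order $7$ with $I+U$ invertible. Its Cayley transform
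\[
B=2(I+U)^{-1}-I=\begin{bmatrix}M&q\\-q^\top&0\end{bmatrix}
\]
is skew-symmetric, and so defines the data $M$ and $q$ of a monotone LCP. It maps $(w+Uw)/2$ to $(w-Uw)/2$. The condition $(\tilde u,\tilde v)\in\Qc$ reads $\tilde v=B\tilde u-\tilde\sigma e$, with $\tilde\tau,\tilde\sigma\ge0$ and $\tilde\tau\tilde\sigma=0$. So $r=\tilde u-\tilde v$ in \eqref{e-pairs} satisfies
\begin{equation}\label{e-r}
r=U(w+\tilde\sigma e)+\tilde\sigma e,\qquad e^\top r=2\tilde\tau-\eta .
\end{equation}
Thus $2\tilde\tau=\eta+e^\top Uw+\tilde\sigma(1+e^\top Ue)$. Since $1+e^\top Ue>0$ and $\tilde\tau\tilde\sigma=0$,
\begin{equation}\label{e-noclip}
\eta+e^\top Uw\ge0\ \Rightarrow\ \tilde\sigma=0 .
\end{equation}

Let $g_0,g_1,g_2$ be the unit vectors of the coordinates $t,\xi_1,\xi_2$, and let $f$ be the unit vector of the factor $\reals_+$ of $\Cc$. Put $\epsilon=\alpha/2$ and $\beta=\sqrt{1-\epsilon^2}$. Choose an orthonormal basis $h_1,\dots,h_4$ of $\{g_0,g_1,g_2\}^\perp$ in which
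\[
e=\epsilon h_1+\beta h_3,\qquad f=\tfrac13(-2\beta h_1+h_2+2\epsilon h_3-2h_4).
\]
This is possible because the two coefficient vectors are orthonormal. Let $U_1$ be the orthogonal map that fixes $h_1$ and $h_2$ and sends
\[
h_3\mapsto h_4\mapsto g_2\mapsto h_3,\qquad g_0\mapsto g_1\mapsto-g_0 .
\]
Let $U_2=DU_1$, where $D=I-2ee^\top-2ff^\top$.

The eigenvalues of $U_1$ are cube roots of unity and $\pm i$, so its Cayley transform $B_1$ exists. On the span of $h_3,h_4,g_2$ it equals $U_1^2-U_1$, and $B_1h_1=0$. Hence $B_1e=\beta(g_2-h_4)$ and $f^\top B_1e=2\beta/3\ne0$.

To see that $I+U_2$ is invertible, suppose $U_2w=-w$, that is, $U_1w=-Dw$. Then $p=(w+U_1w)/2$ is the projection of $w$ onto the span of $e$ and $f$, and $B_1p=w-p$ is orthogonal to that span. As $B_1$ is skew-symmetric and $f^\top B_1e\ne0$, this forces $p=0$, and so $w=p+B_1p=0$. The two LCPs are those defined by $U_1$ and $U_2$.

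\emph{A solution and a certificate.} The vector $\bar u=h_1+2\beta h_2$ satisfies $U_1\bar u=\bar u$, $f^\top\bar u=0$, and $e^\top\bar u=\epsilon$. So $\bar u\in\Cc_+$ has positive last entry and $B_1\bar u=0$, which gives a solution of the first LCP. Next, $U_2\bar u=\bar u-2\epsilon e$, so the Cayley transform of $U_2$ maps $\bar u-\epsilon e$ to $\epsilon e$. Writing $\bar u-\epsilon e=(\lambda,0)$, we have $\lambda\in\Cc$, $M\lambda=0$, and $q^\top\lambda=-\epsilon$ for the second LCP. So $\lambda$ is a certificate.

\emph{An invariant set.} For $r=u-v$ with $(u,v)\in\Gc$, write $|r|=u+v$. This operation keeps the two free coordinates and takes absolute values of the coordinates along $e$ and $f$. Therefore $|Dr|=|r|$ and, with $x_-=\max(-x,0)$,
\begin{equation}\label{e-abs}
h_1^\top|r|=h_1^\top r+2\epsilon(e^\top r)_--\tfrac43\beta(f^\top r)_- .
\end{equation}
A second-order cone block $(0,\xi)$ decomposes as $\frac12(\|\xi\|,\xi)-\frac12(\|\xi\|,-\xi)$, so
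\begin{equation}\label{e-soc}
g_0^\top r=0\ \Rightarrow\ g_1^\top|r|=g_2^\top|r|=0 .
\end{equation}
Define
\[
W=\{w\mid g_1^\top w=g_2^\top w=0,\ h_1^\top w\le0,\ e^\top w>0\}.
\]
We claim that for $w\in W$, $\sigma\ge0$, and $r=U_1(w+\sigma e)+\sigma e$,
\begin{equation}\label{e-invariant}
e^\top r\le0\ \Rightarrow\ (1-\alpha)w+\alpha|r|\in W .
\end{equation}
Indeed, let $\delta=h_1^\top w\le0$. Since $U_1^\top g_0=-g_1$ and $U_1^\top e=\epsilon h_1+\beta g_2$,
\[
g_0^\top r=0,\qquad h_1^\top r=\delta+2\epsilon\sigma,\qquad e^\top r=\epsilon\delta+(1+\epsilon^2)\sigma .
\]
If $e^\top r\le0$, then \eqref{e-abs} gives $h_1^\top|r|\le(1-2\epsilon^2)\delta-2\epsilon^3\sigma\le0$. Together with \eqref{e-soc} and $e^\top|r|\ge0$, this proves \eqref{e-invariant}.

\emph{The iterates.} For both problems \eqref{e-noclip} gives $\tilde\sigma=0$ at $w^0=e$, so $\Rc(e)=|U_1e|$. The vector $U_1e=\epsilon h_1+\beta h_4$ has inner product $\epsilon^2$ with $e$ and $-\frac23\beta(1+\epsilon)$ with $f$. Since $\beta^2>3/4$, \eqref{e-abs} gives
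\[
h_1^\top w^1=\epsilon-\tfrac89\alpha\beta^2(1+\epsilon)<\tfrac12\alpha-\tfrac23\alpha<0 .
\]
Using \eqref{e-soc} and \eqref{e-half}, we conclude that $w^1\in W$.

Take $w\in W$ in the first problem. If $\tilde\sigma=0$, then $e^\top r=\epsilon\delta\le0$. If $\tilde\sigma>0$, then $\tilde\tau=0$ and $e^\top r=-\eta<0$ by \eqref{e-r}. In either case $\tau=\max(e^\top r,0)=0$, and the next iterate lies in $W$ by \eqref{e-invariant}. This proves (i).

Take $w\in W$ in the second problem. Then $e^\top U_2w=-\epsilon\delta\ge0$, so $\tilde\sigma=0$ by \eqref{e-noclip}, and $\kappa=(e^\top U_2w)_-=0$. Also $\Rc(w)=|U_2w|=|U_1w|$, so the next iterate lies in $W$ by \eqref{e-invariant} with $\sigma=0$. In the limit $\kappa^\star=\sigma^\star=0$, so $q^\top z^\star=0$. This proves (ii).

A solution excludes outcome (b) and a certificate excludes outcome (a), so both limits are of type (c).
\end{proof}

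In both examples $\bar u$ is a fixed point with $\bar u^\top w^0=\epsilon>0$, so the hypotheses of \cite[Lem.~5.1]{OD} hold. For general cones, then, that lemma cannot be strengthened to say that the limit provides a solution or a certificate whenever one exists.

\subsection{Anchoring}
That guarantee is available for every cone if the iteration may be changed. The Halpern iteration \cite{Hal}, used with restarts for LPs in \cite{LT}, is
\[
w^0=e,\qquad w^{k+1}=\frac{1}{k+2}\,e+\frac{k+1}{k+2}\,\Rc(w^k).
\]
By Wittmann's theorem \cite{Wit}, for any nonexpansive map with a fixed point this sequence converges to the fixed point nearest to $e$. Here that point is $w^\star=\Pi_\Zc(e)$. As $\Zc$ is a closed convex cone, we have $\tau^\star+\kappa^\star=e^\top w^\star=\|w^\star\|^2$, and $w^\star=0$ exactly when $\tau+\kappa=0$ on all of $\Pc\cap\Gc$. So the anchored iteration has $\tau^\star>0$ if the LCP is solvable, $\kappa^\star>0$ if it is strongly infeasible, and $w^\star=0$ otherwise.

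\section{Conclusion}
We classified the limit of DR splitting on the homogeneous embedding of a monotone LCP. From any start with positive last entry it is a solution, a certificate of infeasibility, or a proper facial reduction certificate for the nonpolyhedral constraints. For polyhedral cones only the first two outcomes occur and convergence is globally linear, and for LPs a positive start also gives strict complementarity. A single second-order cone is enough to produce the third outcome on a solvable or a strongly infeasible problem. These results concern the exact iteration with fixed parameters. They do not cover inexact linear solves, adaptive rescaling, or acceleration.

\end{document}
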